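# STRONG VECTOR VARIATIONAL-LIKE INEQUALITIES WITH INFINITELY MANY RELAXED η-α PSEUDOMONOTONE CRITERIA IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector variational-like inequalities in which relaxed η-α pseudomonotonicity is imposed separately on each member of a possibly infinite family of scalar criteria determining the order. Under convexity, hemicontinuity and weak semicontinuity assumptions, we prove that a strong (Pareto) solution exists on a weakly compact convex set if two further conditions hold. First, the family is countable, or the feasible set or the ordered space is separable. Second, all but finitely many criteria have a joint semicontinuity property, or the feasible set is strictly convex and η is continuous in its first variable. Coercive problems in reflexive spaces and demipseudomonotone mappings are also treated. The four existence theorems of Wu and Huang follow from the case of one criterion. Examples show that every strictly positive linear scalarization may be unsolvable, that the first condition cannot be omitted, and that quasimonotone criteria do not suffice.

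*Mathematics subject classification:* 49J40, 47H10, 90C29.

*Key words and phrases:* Strong vector variational-like inequality; relaxed η-α pseudomonotone mapping; infinitely many criteria; nonlinear scalarization; fixed point theorem.

## 1. Introduction and Preliminaries

The theory of vector variational inequalities goes back to Giannessi [11] and, in infinite dimensions, to Chen and Yang [5]. Let $K$ be a convex subset of a Banach space $X$, let $Y$ be a Banach space ordered by a cone $P$, and let $T:K\to L(X,Y)$ and $\eta:K\times K\to X$. A point $x\in K$ is a *weak solution* of the associated inequality if $\langle Tx,\eta(y,x)\rangle\notin-\operatorname{int}P$ for all $y\in K$. It is a *strong solution* if
$$\langle Tx,\eta(y,x)\rangle\notin -P\setminus\{0\},\quad\forall y\in K.\tag{1.1}$$
The existence of strong solutions was raised as a problem by Chen and Hou [4].

Relaxed η-α monotonicity and pseudomonotonicity come from Fang and Huang [9] and from Bai, Zhou and Ni [1]. Later scalar results allow more general $\alpha$ or quasimonotone mappings [6, 7, 13]. Wu and Huang [16] obtained weak solutions on bounded closed convex subsets of reflexive spaces under the condition
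$$\langle Tx,\eta(y,x)\rangle\notin-\operatorname{int}P\ \Longrightarrow\ \langle Ty,\eta(y,x)\rangle-\alpha(y-x)\in P,\tag{1.2}$$
where $\alpha$ is completely continuous and positively homogeneous of degree $p>1$. The proof of [16, Lemma 1.3] shows that each of their solutions satisfies $\langle Tx,\eta(y,x)\rangle\in P$ for all $y\in K$. Thus their theorem applies only when a single point solves the problem for all positive functionals at once.

Strong solutions were obtained by Fang and Huang [10], whose results were extended in [3]. The hypothesis in [10] is either that the sets $\{x:\langle Tx,y-x\rangle\in-P\setminus\{0\}\}$ are open, or an implication whose conclusion is membership in $P$, as in (1.2). For monotone problems one may instead scalarize by a strictly positive functional, as in Gong [12]. That method is unavailable for pseudomonotone criteria, because pseudomonotonicity is lost under addition.

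In this paper, we replace (1.2) by a separate implication for each scalar criterion, so that the criteria may conflict. Under the countability and continuity conditions of Theorem 2.1, we find strong solutions for infinite families of criteria, and hence for infinite-dimensional $Y$. The main step replaces each criterion by a bounded bifunction that is convex in one variable and weakly upper semicontinuous in the other. Countably many such bifunctions can be added.

The idea of representing a preference relation by a numerical bifunction is familiar from Shafer and Sonnenschein [15]; here the representation must also be convex. Lemma 1.4 is a standard separable reduction, Lemma 1.6 is modelled on the local boundedness of monotone operators [14], and Lemma 1.7 adapts the Minty argument used in [16].

Throughout, $X$ and $Y$ are real Banach spaces, $K\subset X$ is nonempty, closed and convex, and $P\subset Y$ is a pointed closed convex cone, possibly with empty interior. We write $u\leqslant v$ if $v-u\in P$, and convexity of $Y$-valued mappings refers to this order. The set $K$ carries the norm topology, and $K_w$ denotes $K$ with the weak topology. When $x\in K$ is fixed, we put
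$$y_t=x+t(y-x),\quad y\in K,\ 0\leqslant t\leqslant1 .$$
We call $K$ *strictly convex* if $y_t\in\operatorname{int}K$ whenever $x\neq y$ belong to $K$ and $0<t<1$. This includes $K=X$.

We use two standard facts (see [8]). A separable weakly compact set is weakly metrizable. A point in the weak closure of a subset of $X$ lies in the weak closure of a countable part of that subset (Kaplansky's theorem).

**DEFINITION 1.1.** A *criterion* is a continuous sublinear function $\sigma:Y\to\mathbb R$ with $\sigma\leqslant0$ on $-P$. A family $\Sigma$ of criteria is *determining* if for each $v\in -P\setminus\{0\}$ there is $\sigma\in\Sigma$ with $\sigma(v)<0$.

Every criterion is nondecreasing. Any subset of the dual cone $P^*$ that separates the points of $Y$ is determining. From now on, $\Sigma$ is a nonempty family of criteria.

**DEFINITION 1.2.** Let $\alpha:X\to Y$ satisfy $\alpha(tz)/t\to0$ as $t\downarrow0$, for each $z\in X$. A mapping $T:K\to L(X,Y)$ is *relaxed η-α Σ-pseudomonotone* if, for all $\sigma\in\Sigma$ and $x,y\in K$,
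$$\sigma(\langle Tx,\eta(y,x)\rangle)\geqslant0\ \Longrightarrow\ \sigma(\langle Ty,\eta(y,x)\rangle-\alpha(y-x))\geqslant0.\tag{1.3}$$
It is *η-hemicontinuous* if $\langle Ty_t,\eta(y,x)\rangle\to\langle Tx,\eta(y,x)\rangle$ as $t\downarrow0$, for all $x,y\in K$.

We note three special cases.

(1) If $\operatorname{int}P\ne\emptyset$, then (1.2) implies (1.3) for every $\Sigma\subset P^*\setminus\{0\}$, since a nonzero positive functional is negative on $-\operatorname{int}P$.

(2) If $Y$ is a sequence space, $\Sigma$ consists of the coordinates, $\eta(y,x)=y-x$ and $\alpha=0$, then (1.3) says that each component of $T$ is pseudomonotone.

(3) If $e\in\operatorname{int}P$ and the only criterion is $\sigma(v)=\inf\{s:v\leqslant se\}$, then (1.3) is the relaxed η-α form of weak pseudomonotonicity (cf. [17]).

**DEFINITION 1.3.** A point $y\in K$ *dominates* $x\in K$ if $\sigma(\langle Tx,\eta(y,x)\rangle)\leqslant0$ for all $\sigma\in\Sigma$, with at least one strict inequality. A point of $K$ dominated by no point of $K$ is *Σ-efficient*.

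If $\Sigma$ is determining, every Σ-efficient point solves (1.1).

**EXAMPLE 1.1.** Let $K=[0,1]$, $P=\mathbb R^2_+$, $\eta(y,x)=y-x$ and $\langle Tx,d\rangle=(d,-d)$. Then (1.3) holds for the two coordinates, with $\alpha=0$. Condition (1.2) would give $(t,-t)\geqslant\alpha(t)$ for small $t>0$, so it fails whenever $\alpha(t)/t\to0$.

**DEFINITION 1.4.** A bifunction $f:K\times K\to\mathbb R$ is *admissible* if

(F1) $f(x,x)=0$ and $f(x,\cdot)$ is convex, for each $x\in K$;

(F2) whenever $f(x,y)<0$, for each sufficiently small $t>0$ the function $f(\cdot,y_t)$ is negative on some neighbourhood of $x$ in $K_w$.

We denote by $O(f)$ the interior of $\{(x,y):f(x,y)<0\}$ in $K_w\times K$.

**LEMMA 1.1.** (Fan–Browder [2]) *Let $K$ be weakly compact. Suppose that $D(x)\subset K$ is nonempty and convex for each $x\in K$, and that $\{x:y\in D(x)\}$ is open in $K_w$ for each $y\in K$. Then $x\in D(x)$ for some $x$.*

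**LEMMA 1.2.** *Let $K$ be weakly compact. For $0\leqslant i\leqslant m$ and $x\in K$, let $D_i(x)\subset K\setminus\{x\}$ be convex, possibly empty, and suppose that each set $\{x:y\in D_i(x)\}$ is open in $K_w$. Let $N(x)$ be the family of all $J\subset\{0,\dots,m\}$, including $J=\emptyset$, such that $\bigcap_{i\in J}D_i(x)\neq\emptyset$. Then there is $x\in K$ such that, for every $j\in\{0,\dots,m\}$, some $J\in N(x)$ satisfies $J\cup\{j\}\notin N(x)$.*

*Proof.* We work in $K_w$. The family $N(x)$ is closed under taking subsets, and $N(x)\subset N(x')$ for $x'$ near $x$. Hence the sets $L_k=\{x:|N(x)|\leqslant k\}$ are closed. Suppose that the assertion fails. Then each $N(x)$ has an *apex*, that is, an index $j$ with $J\cup\{j\}\in N(x)$ for all $J\in N(x)$.

By induction on $k$ we construct closed sets $C_0,\dots,C_m$ whose interiors cover $L_k$ and such that
$$J(x):=\{i:x\in C_i\}\in N(x),\quad\forall x\in K.\tag{1.4}$$
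For $k=0$, take empty sets. Given the sets for $k$, put $R=L_{k+1}\setminus\bigcup_i\operatorname{int}C_i$. On this compact set $|N(x)|=k+1$, so $N$ is locally constant there. Thus $R$ is a finite disjoint union of compact sets $R_l$, on each of which $N$ is constant, with an apex $j_l$.

Since $J(x')\subset J(x)$ for $x'$ near $x$, the set $\{x:J(x)\cup\{j_l\}\in N(x)\}$ is open, and it contains $R_l$. Choose pairwise disjoint closed neighbourhoods of the $R_l$ inside these open sets, and add the $l$-th neighbourhood to $C_{j_l}$. This preserves (1.4) and completes the induction.

For $k=2^{m+1}$ the sets $C_i$ cover $K$, so $J(x)\ne\emptyset$ for all $x$. The mapping $D(x)=\bigcap_{i\in J(x)}D_i(x)$ has nonempty convex values by (1.4). The sets $\{x:y\in D(x)\}$ are open, again because $J(x')\subset J(x)$ near $x$. But $D$ has no fixed point, contrary to Lemma 1.1. □

**LEMMA 1.3.** *Let $K$ be bounded and let $f$ be admissible. There is $\psi:K\times K\to[-1,1]$ such that*

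(a) *$\psi(\cdot,y)$ is weakly upper semicontinuous, $\psi(x,\cdot)$ is convex and $\psi(x,x)\geqslant0$, for all $x,y\in K$;*

(b) *if $f(x,y)<0$, then $\psi(x,y_t)\leqslant0$ for all sufficiently small $t>0$;*

(c) *$\psi<0$ on $O(f)$.*

*Proof.* Put $D(x)=\{y\in K:f(x,y)<0\}$ and
$$E(x)=\{(q,-r):q\in D(x),\ 0\leqslant r\leqslant1,\ q+rK\subset(1+r)D(x)\}.$$
The set $E(x)$ is convex, because $D(x)$ is convex and so $aD(x)+bD(x)=(a+b)D(x)$ for $a,b>0$. Define
$$M(x)=\operatorname{co}\big(E(x)\cup(K\times\{1\})\big),\qquad h(x,y)=\inf\{s:(y,s)\in M(x)\}.$$
Then $h(x,\cdot)$ is a convex function from $K$ to $[-1,1]$.

We claim that $h(x,x)\geqslant0$. Otherwise $(x,s)=(1-\theta)(q,-r)+\theta(z,1)$ for some $s<0$, $(q,-r)\in E(x)$, $z\in K$ and $\theta\in[0,1]$. The inequality $s<0$ means that $\theta<r/(1+r)$. Hence $x$ lies on the segment joining $q$ to $(q+rz)/(1+r)$. Both endpoints belong to $D(x)$, which contradicts $f(x,x)=0$.

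Now set
$$\psi(x,y)=\inf_V\ \sup_{x'\in V}h(x',y),$$
where $V$ runs over the neighbourhoods of $x$ in $K_w$. This function is weakly upper semicontinuous in $x$ and satisfies $\psi\geqslant h$. It is convex in $y$, being the limit of a decreasing net of convex functions. This proves (a).

If $q\in D(x')$, then $(q,0)\in E(x')$ and so $h(x',q)\leqslant0$. Thus (b) follows from (F2).

Finally, let $(x,y)\in O(f)$. Since $K$ is bounded, there are $r\in(0,1]$ and a weak neighbourhood $V$ of $x$ such that $(y+rz)/(1+r)\in D(x')$ for all $z\in K$ and $x'\in V$. Then $(y,-r)\in E(x')$ for $x'\in V$, and $\psi(x,y)\leqslant-r$. □

**LEMMA 1.4.** *Let $\mathcal U$ be a countable family of real functions on $K\times K$, each norm upper semicontinuous in the first variable. There is a nonempty separable closed convex set $K_0\subset K$ with the following property. Given $x\in K_0$, $y\in K$, $\varepsilon>0$ and $u_1,\dots,u_k\in\mathcal U$, some $y'\in K_0$ satisfies $u_l(x,y')<u_l(x,y)+\varepsilon$ for all $l$.*

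*Proof.* Let $B(a,\delta)$ denote an open ball, and consider the following conditions on a point $y\in K$:
$$u_l(x',y)<r_l,\quad\forall x'\in K\cap B(a,\delta),\ l=1,\dots,k.\tag{1.5}$$
Here $u_l\in\mathcal U$, and the numbers $\delta>0$ and $r_l$ are rational. For each centre $a$ there are countably many such conditions. By adding points in countably many rounds, we obtain a nonempty countable set $Q\subset K$ that is closed under rational convex combinations and contains a solution of every solvable condition (1.5) with $a\in Q$. Put $K_0=\overline Q$.

Given the data in the statement, choose rationals $r_l$ strictly between $u_l(x,y)$ and $u_l(x,y)+\varepsilon$. By upper semicontinuity, $y$ satisfies (1.5) for some ball of rational radius that contains $x$ and has its centre in $Q$. Take $y'\in Q$ satisfying the same condition. □

The next lemma is the core of the paper.

**LEMMA 1.5.** *Let $K$ be weakly compact, let $\{f_\gamma\}_{\gamma\in\Gamma}$ be a nonempty family of admissible bifunctions, and let $\Gamma_0\subset\Gamma$ be finite. Suppose that $\Gamma$ is countable or $K$ is separable. Then there is $x\in K$ such that every $q\in K$ with $f_\gamma(x,q)\leqslant0$ for all $\gamma\in\Gamma$ satisfies*
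$$f_\gamma(x,q)=0\quad(\gamma\in\Gamma_0)\qquad\text{and}\qquad(x,q)\notin\bigcup_{\gamma\in\Gamma}O(f_\gamma).\tag{1.6}$$

*Proof.* If $K$ is separable, then $K_w\times K$ is second countable, so countably many of the sets $O(f_\gamma)$ have the same union as all of them. It suffices to treat these indices together with $\Gamma_0$. Repeating bifunctions and enlarging $\Gamma_0$ if necessary, we may therefore assume that $\Gamma=\{1,2,\dots\}$ and $\Gamma_0=\{1,\dots,m\}$.

*Step 1: choice of $x$.* Let $\psi_n$ correspond to $f_n$ by Lemma 1.3. For $1\leqslant i\leqslant m$, put $\chi_i(x,y)=-1$ if $f_i(\cdot,y)<0$ on a neighbourhood of $x$ in $K_w$, and $\chi_i(x,y)=0$ otherwise. All these functions are weakly upper semicontinuous in $x$. Let $K_0$ be the set given for them by Lemma 1.4. It is weakly compact and weakly metrizable.

By (F2), the set $G_n=\{x\in K:f_n(x,y)<0\text{ for some }y\in K\}$ is open in $K_w$. Choose a weakly continuous $\kappa_n:K_0\to[0,1]$ that is positive exactly on $G_n\cap K_0$, and define
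$$f_0(x,y)=\sum_{n\geqslant1}2^{-n}\kappa_n(x)\psi_n(x,y),\quad x\in K_0,\ y\in K.$$
The series converges uniformly. Hence $f_0$ is weakly upper semicontinuous in $x$ and convex in $y$. Moreover, $|f_0|\leqslant1$ and $f_0(x,x)\geqslant0$. The sets
$$D_0(x)=\{y\in K_0:f_0(x,y)<0\},\qquad D_i(x)=\{y\in K_0:\chi_i(x,y)<0\}\quad(1\leqslant i\leqslant m)$$
satisfy the hypotheses of Lemma 1.2 on $K_0$. Fix the point $x\in K_0$ provided by that lemma.

*Step 2: estimates along rays.* Let $I=\{n:x\in G_n\}$. Suppose that $n\in I$ and
$$w=(1-s)p+su,\quad\text{where } p,u\in K,\ \ f_n(x,p)<0,\ \ 0\leqslant s<1.\tag{1.7}$$
Then $w_t=(1-ts)p_\tau+ts\,u$ with $\tau=t(1-s)/(1-ts)$. Convexity, Lemma 1.3(b) and $\psi_n\leqslant1$ give
$$\psi_n(x,w_t)\leqslant ts\quad\text{for all sufficiently small }t>0.\tag{1.8}$$
The function $t\mapsto\psi_n(x,w_t)$ is convex, and its upper limit at $0^+$ is nonpositive by (1.8). Applying convexity on $[t',1]$ and letting $t'\downarrow0$, we get
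$$\psi_n(x,w_t)\leqslant t\,\psi_n(x,w)\leqslant t,\quad\forall t\in(0,1].\tag{1.9}$$

For $n\in I$ choose $z^{(n)}\in K$ with $f_n(x,z^{(n)})<0$, and for $n\notin I$ put $z^{(n)}=x$. Let
$$z=\sum_{n\geqslant1}2^{-n}z^{(n)}\in K,\qquad W=\{(1-\varepsilon)y+\varepsilon z:y\in K,\ 0<\varepsilon<1\}.$$
The set $W$ is convex. For every $n\in I$, each $w\in W$ has the form (1.7) with $p=z^{(n)}$, so (1.9) holds. Define real convex functions on $W$ by
$$F_0(w)=\max\Big\{-1,\ \limsup_{t\downarrow0}\frac{f_0(x,w_t)}{t}\Big\},\qquad F_i(w)=f_i(x,w)\quad(1\leqslant i\leqslant m).$$
Since $\kappa_n(x)=0$ for $n\notin I$, (1.9) yields $F_0(w)\leqslant f_0(x,w)$.

*Step 3: description of $N(x)$.* We claim that
$$J\in N(x)\iff\text{some }w\in W\text{ satisfies }F_i(w)<0\text{ for all }i\in J.\tag{1.10}$$
If $y\in\bigcap_{i\in J}D_i(x)$, then $f_i(x,y)<0$ for $i\in J$. By convexity, $w=(1-\varepsilon)y+\varepsilon z$ has the required property for small $\varepsilon$.

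Conversely, let $w$ be as in (1.10). For small $t>0$ we have $\chi_i(x,w_t)=-1$ for $i\in J\setminus\{0\}$, by (F2), and $f_0(x,w_t)<0$ if $0\in J$. Fix such a $t$. Apply Lemma 1.4 to $y=w_t$ and the functions $\chi_1,\dots,\chi_m,\psi_1,\dots,\psi_k$, with $\varepsilon<1$. The resulting $y'\in K_0$ lies in $D_i(x)$ for $i\in J\setminus\{0\}$, and
$$f_0(x,y')\leqslant f_0(x,w_t)+\varepsilon+2^{1-k}.$$
Taking $k$ large and $\varepsilon$ small, we obtain $J\in N(x)$.

*Step 4: proof of (1.6).* Let $f_n(x,q)\leqslant0$ for all $n\geqslant1$, and put $q^\varepsilon=(1-\varepsilon)q+\varepsilon z$ for $0<\varepsilon<1$. Convexity gives
$$\limsup_{\varepsilon\downarrow0}F_i(q^\varepsilon)\leqslant f_i(x,q)\leqslant0,\quad1\leqslant i\leqslant m.\tag{1.11}$$
For $n\in I$, the point $q^\varepsilon$ has the form (1.7) with
$$s=\varepsilon(1-2^{-n}),\qquad p=\frac{(1-\varepsilon)q+\varepsilon2^{-n}z^{(n)}}{1-s},\qquad u=\frac{\sum_{k\neq n}2^{-k}z^{(k)}}{1-2^{-n}}.$$
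By (1.8) and (1.9), the quotients $\psi_n(x,(q^\varepsilon)_t)/t$ are at most $1$, and their upper limit as $t\downarrow0$ is at most $\min\{\varepsilon,\psi_n(x,q^\varepsilon)\}$. Fatou's lemma for series and the convexity of $\psi_n(x,\cdot)$ now give
$$F_0(q^\varepsilon)\leqslant\sum_{n\in I}2^{-n}\kappa_n(x)\min\{\varepsilon,\ (1-\varepsilon)\psi_n(x,q)+\varepsilon\}.$$
Thus $\limsup_{\varepsilon\downarrow0}F_0(q^\varepsilon)\leqslant0$. This inequality is strict if $(x,q)\in O(f_n)$ for some $n$, because then $\kappa_n(x)>0$ and $\psi_n(x,q)<0$.

Suppose that (1.6) fails. By the last observation and (1.11), there are $j\in\{0,\dots,m\}$ and $c>0$ with $\limsup_{\varepsilon\downarrow0}F_j(q^\varepsilon)\leqslant-c$. Let $J\in N(x)$ be arbitrary and take $w$ as in (1.10). Choose $\delta\in(0,1)$ with $\delta F_j(w)<(1-\delta)c$. For small $\varepsilon$, convexity gives
$$F_i\big((1-\delta)q^\varepsilon+\delta w\big)<0,\quad\forall i\in J\cup\{j\}.$$
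Hence $J\cup\{j\}\in N(x)$ for every $J\in N(x)$, contrary to the choice of $x$. □

**LEMMA 1.6.** *Let $K$ be weakly compact, and let $f$ be admissible and norm continuous in its second variable. If $x\in K$, $y\in\operatorname{int}K$ and $f(x,y)<0$, then $(x,y_t)\in O(f)$ for some $t\in(0,1)$.*

*Proof.* Suppose not. Then, for every rational $t\in(0,1)$ and every integer $k\geqslant1$, the point $x$ lies in the weak closure of
$$B_{t,k}=\{x'\in K:f(x',q)\geqslant0\text{ for some }q\in K\text{ with }\|q-y_t\|<1/k\}.$$
By Kaplansky's theorem, there is a separable closed convex set $Z\subset K$ such that $x$ lies in the weak closure of each $Z\cap B_{t,k}$. Let $(V_n)$ be a decreasing base of weak neighbourhoods of $x$ in $Z$. Every $V_n$ meets every $B_{t,k}$. By (F2), we may assume that $f(x',\cdot)$ takes a negative value for each $x'\in V_1$.

The sets
$$A_n=\{q\in K:f(x',q)\leqslant0\text{ for all }x'\in V_n\}$$
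are closed, convex and increasing. The set $G=\{p\in\operatorname{int}K:f(x,p)<0\}$ is open and contains $y$. By (F2), it is covered by the sets $x+k(A_n-x)$ with $k,n\geqslant1$. Baire's theorem shows that some $A_N$ has an interior point $a$.

Choose $\delta>0$ with $p=y+\delta(x-a)\in G$. Then choose $\tau\in(0,1)$ and $n\geqslant N$ with $p_\tau\in A_n$. For $t=\tau/(1+\tau\delta)$ we have
$$y_t=\frac{p_\tau+\tau\delta a}{1+\tau\delta}\in\operatorname{int}A_n,$$
and so $y_t\in\operatorname{int}A_n$ also for some rational $t\in(0,1)$. If $x'\in V_n$, the convex function $f(x',\cdot)$ is nonpositive on $A_n$ and negative somewhere in $K$. It is therefore negative on $\operatorname{int}A_n$. Hence $V_n\cap B_{t,k}=\emptyset$ for large $k$, a contradiction. □

**LEMMA 1.7.** *Let $A:K\times K\to L(X,Y)$ be such that each $A(u,\cdot)$ is η-hemicontinuous and relaxed η-α Σ-pseudomonotone. Suppose that $\eta(x,x)=0$ and that $y\mapsto\langle A(u,z),\eta(y,x)\rangle$ is convex, for all $u,z,x\in K$. For $\sigma\in\Sigma$ put*
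$$f_\sigma(x,y)=\sigma(\langle A(x,x),\eta(y,x)\rangle),\qquad g_\sigma(x,y)=\sigma(\langle A(x,y),\eta(y,x)\rangle-\alpha(y-x)).\tag{1.12}$$

(a) *If $g_\sigma(\cdot,y)$ is weakly upper semicontinuous for each $y\in K$, then $f_\sigma$ is admissible.*

(b) *If $g_\sigma$ is upper semicontinuous on $K_w\times K$ and $f_\sigma(x,y)<0$, then $(x,y_t)\in O(f_\sigma)$ for all sufficiently small $t>0$.*

*Proof.* Property (F1) holds because $\sigma$ is sublinear and nondecreasing. For the same reason,
$$\frac{g_\sigma(x,y_t)}t\leqslant\sigma\Big(\langle A(x,y_t),\eta(y,x)\rangle-\frac{\alpha(t(y-x))}t\Big).$$
The right side tends to $f_\sigma(x,y)$ as $t\downarrow0$. So $f_\sigma(x,y)<0$ implies $g_\sigma(x,y_t)<0$ for all small $t>0$. On the other hand, (1.3) for $A(x',\cdot)$ shows that $g_\sigma(x',q)<0$ implies $f_\sigma(x',q)<0$, for all $x',q\in K$. Both assertions now follow from the respective semicontinuity assumptions. □

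## 2. Strong Vector Variational-Like Inequalities with Relaxed η-α Σ-Pseudomonotone Mappings

In this section $T:K\to L(X,Y)$ is given, and we use (1.12) with $A(u,z)=Tz$. Thus
$$f_\sigma(x,y)=\sigma(\langle Tx,\eta(y,x)\rangle),\qquad g_\sigma(x,y)=\sigma(\langle Ty,\eta(y,x)\rangle-\alpha(y-x)).$$

**THEOREM 2.1.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$, and let $T$ be η-hemicontinuous and relaxed η-α Σ-pseudomonotone. Suppose that*

(i) *$\eta(x,x)=0$ and $y\mapsto\langle Tz,\eta(y,x)\rangle$ is convex, for all $x,z\in K$;*

(ii) *$g_\sigma(\cdot,y)$ is weakly upper semicontinuous for all $\sigma\in\Sigma$ and $y\in K$;*

(iii) *$\Sigma$ is countable, or $K$ is separable, or $Y$ is separable;*

(iv) *at least one of the following holds:*

- (a) *$g_\sigma$ is upper semicontinuous on $K_w\times K$ for all but finitely many $\sigma\in\Sigma$;*
- (b) *$K$ is strictly convex and $\eta(\cdot,x)$ is norm continuous for each $x\in K$.*

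*Then $K$ contains a Σ-efficient point. In particular, if $\Sigma$ is determining, problem (1.1) has a solution.*

*Proof.* If $Y$ is separable, a nonempty countable subfamily $\Sigma'$ gives the same union of the open sets $\{v\in Y:\sigma(v)<0\}$ as $\Sigma$ does. Every $\Sigma'$-efficient point is then Σ-efficient. So we may assume that $\Sigma$ is countable or $K$ is separable.

By Lemma 1.7(a), all the $f_\sigma$ are admissible. Let $\Sigma_0$ be the finite exceptional set in case (a), and let $\Sigma_0=\emptyset$ in case (b). Take $x$ from Lemma 1.5, with $\Gamma=\Sigma$ and $\Gamma_0=\Sigma_0$.

Suppose that $y$ dominates $x$, and choose $\sigma$ with $f_\sigma(x,y)<0$. By (F1), every $y_t$ with $0<t\leqslant1$ dominates $x$ and satisfies $f_\sigma(x,y_t)<0$. Hence (1.6) gives
$$\sigma\notin\Sigma_0\qquad\text{and}\qquad(x,y_t)\notin O(f_\sigma),\quad\forall t\in(0,1].$$
In case (a) this contradicts Lemma 1.7(b). In case (b) we have $y\ne x$, so $y_{1/2}\in\operatorname{int}K$, and Lemma 1.6 applied to $y_{1/2}$ gives a contradiction. □

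**THEOREM 2.2.** *Let $K$ be a nonempty closed convex subset of a reflexive Banach space, and let $T$ be η-hemicontinuous and relaxed η-α Σ-pseudomonotone. Suppose that (i)–(iv) hold, with semicontinuity required only on bounded sets, and that*

(v) *for some $r>0$ the set $K_r=\{z\in K:\|z\|\leqslant r\}$ is nonempty, and each $z\in K$ with $\|z\|=r$ is dominated by some $y\in K_r$, where $\|y\|<r$ is required in case (b).*

*Then the conclusions of Theorem 2.1 hold.*

*Proof.* The set $K_r$ is weakly compact. In case (a), Theorem 2.1 gives $x\in K_r$ dominated by no point of $K_r$. By (v), $\|x\|<r$. If some $y\in K$ dominated $x$, then so would $y_t$, which lies in $K_r$ for small $t>0$. Hence $x$ is Σ-efficient.

In case (b), the reduction at the start of the preceding proof and Lemmas 1.5 and 1.6 give $x\in K_r$ dominated by no interior point of $K_r$. Suppose that some $y\in K$ dominates $x$. If $\|x\|=r$, we may take $\|y\|<r$, by (v). Whether or not $\|x\|=r$, we then have $\|y_t\|<r$ and $y_t\in\operatorname{int}K$ for small $t>0$. So $y_t\in\operatorname{int}K_r$ dominates $x$, a contradiction. □

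For ordinary pseudomonotone operators the result takes a simple form.

**COROLLARY 2.1.** *Let $K$ be nonempty, weakly compact and convex, and let $T_\gamma:K\to X^*$ $(\gamma\in\Gamma)$ be hemicontinuous and pseudomonotone. Suppose that $\Gamma$ is countable or $K$ is separable. Suppose also that all but finitely many $T_\gamma$ are norm continuous, or that $K$ is strictly convex. Then there is $x\in K$ such that, for every $y\in K$,*
$$\langle T_\gamma x,y-x\rangle\leqslant0\ \text{ for all }\gamma\quad\Longrightarrow\quad\langle T_\gamma x,y-x\rangle=0\ \text{ for all }\gamma.$$

*Proof.* Apply Lemma 1.7 to each $T_\gamma$, with $Y=\mathbb R$, $\sigma(v)=v$, $\eta(y,x)=y-x$ and $\alpha=0$. The function $\langle T_\gamma y,y-x\rangle$ is weakly continuous in $x$. Since $K$ is bounded, it is continuous on $K_w\times K$ when $T_\gamma$ is norm continuous. The last two paragraphs of the proof of Theorem 2.1 now apply to the bifunctions $\langle T_\gamma x,y-x\rangle$. □

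**REMARK 2.1.** Theorems 2.1 and 2.2 of [16] follow by taking $\Sigma=\{\xi\}$ with $\xi\in P^*\setminus\{0\}$. Indeed, (1.2) implies (1.3), the complete continuity assumptions of [16] imply (ii), and (iii) and (iv)(a) are automatic for finite $\Sigma$. The coercivity condition of [16], with the antisymmetry of $\eta$ assumed there, implies (v). Finally, a $\{\xi\}$-efficient point is a weak solution. For infinite $\Sigma$, we do not know whether (iv) can be omitted.

The first two examples below use the following set. In $H=\mathbb R^2\times L^2(0,\infty)$, let
$$\zeta(t)=(t^2/2,\ t,\ \omega(t)),\quad0\leqslant t\leqslant1,$$
where $\omega(0)=0$ and $\omega(t)$ is the indicator function of $[1/t,1+1/t]$ for $t>0$. The curve $\zeta$ is weakly continuous. Let $C$ be the closed convex hull of its range, and write the points of $C$ as $z=(a,b,w)$.

By the theorems of Krein–Milman and Milman, a continuous linear functional with a unique minimizer on the curve has the same unique minimizer on $C$. Thus $b=0$ only at $\zeta(0)$, and $b=1$ only at $\zeta(1)$. For $\tau>0$, the unique minimizer of $a-\tau b$ on $C$ is $\zeta(\min\{\tau,1\})$.

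**EXAMPLE 2.1.** *Every strictly positive linear scalarization may be unsolvable.* Let $X=\ell^2(H)$ and $K=\{(2^{-i}z_i)_{i\geqslant1}:z_i\in C\}$. Let $Y$ be the space of convergent sequences $(v_i)_{i\geqslant0}$ with its usual cone. The function $\beta(z)=b+1-\|w\|$ is positive, bounded and Lipschitz on $C$. For $x=(2^{-i}z_i)\in K$ and $d=((d_i^a,d_i^b,d_i^w))_{i\geqslant1}\in X$, put
$$\langle Tx,d\rangle_0=\sum_{i\geqslant1}2^{-i}d_i^a,\qquad\langle Tx,d\rangle_i=-2^{-i}\beta(z_i)\,d_i^b\quad(i\geqslant1).$$
The mapping $T$ is Lipschitz. Each component is a positive function times a fixed functional, so it is pseudomonotone. Theorem 2.1, with the coordinates as criteria, $\eta(y,x)=y-x$ and $\alpha=0$, gives a strong solution.

Suppose that $\xi\in Y^*$ is positive on $P\setminus\{0\}$ and that some $x\in K$ satisfies $\xi(\langle Tx,y-x\rangle)\geqslant0$ for all $y\in K$. On null sequences $\xi(v)=\sum_i\lambda_iv_i$, where $\lambda_i>0$ and $\sum_i\lambda_i<\infty$. Varying only the $i$-th block of $y$, we see that $z_i$ minimizes $a-\tau_ib$ on $C$, where $\tau_i=\lambda_i\beta(z_i)/\lambda_0>0$. Hence $z_i=\zeta(t_i)$ with $t_i=\min\{\tau_i,1\}>0$, and $\beta(z_i)=t_i\leqslant\tau_i$. This gives $\lambda_i\geqslant\lambda_0$ for all $i$, which is impossible.

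**EXAMPLE 2.2.** *Quasimonotone criteria do not suffice.* Let $K=C$, $P=\mathbb R^2_+$, $\eta(y,x)=y-x$ and
$$\langle Tz,d\rangle=\big(\|w\|\,d^a,\ -(1-\|w\|)\,d^b\big).$$
Both components are Lipschitz and quasimonotone, that is, $\langle T_iz,z'-z\rangle>0$ implies $\langle T_iz',z'-z\rangle\geqslant0$. The point $\zeta(0)$ is dominated by $\zeta(1)$, and each $\zeta(t)$ with $t>0$ is dominated by $\zeta(0)$. Any other point of $C$ has $0<b<1$ and $a>b^2/2$, so it is dominated by $\zeta(t)$ for $t$ slightly larger than $b$. Thus (1.1) has no solution.

**EXAMPLE 2.3.** *Condition (iii) cannot be omitted.* Let $\Gamma$ be uncountable, let $K$ be the closed ball of radius $2$ about the origin in $\ell^2(\Gamma)$, and let $Y=\ell^\infty(\Gamma)$ with its usual cone. Take the coordinates as criteria, $\eta(y,x)=y-x$, $\alpha=0$ and
$$\langle Tx,d\rangle_\gamma=\langle x-e_\gamma,d\rangle .$$
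Each component is continuous and monotone, so all hypotheses of Theorem 2.1 except (iii) hold. If $\|x\|=2$, then $0$ dominates $x$. If $\|x\|<2$, choose $\gamma$ outside the support of $x$; then $x+\varepsilon e_\gamma$ dominates $x$ for small $\varepsilon>0$. Again (1.1) has no solution.

## 3. Strong Vector Variational-Like Inequalities with Relaxed η-α Σ-Demipseudomonotone Mappings

We now take $A:K\times K\to L(X,Y)$ and look for $x\in K$ such that
$$\langle A(x,x),\eta(y,x)\rangle\notin-P\setminus\{0\},\quad\forall y\in K.\tag{3.1}$$
The functions $f_\sigma$ and $g_\sigma$ are given by (1.12). Domination and Σ-efficiency refer to the mapping $x\mapsto A(x,x)$.

**DEFINITION 3.1.** The mapping $A$ is *relaxed η-α Σ-demipseudomonotone* if

(i) $A(u,\cdot)$ is relaxed η-α Σ-pseudomonotone for each $u\in K$;

(ii) $g_\sigma(\cdot,y)$ is weakly upper semicontinuous on bounded subsets of $K$, for all $\sigma\in\Sigma$ and $y\in K$.

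**THEOREM 3.1.** *Let $A$ be relaxed η-α Σ-demipseudomonotone. Suppose that*

(1) *$A(u,\cdot)$ is η-hemicontinuous for each $u\in K$;*

(2) *$\eta(x,x)=0$ and $y\mapsto\langle A(u,z),\eta(y,x)\rangle$ is convex, for all $u,z,x\in K$;*

(3) *conditions (iii) and (iv) of Theorem 2.1 hold for the functions (1.12), with semicontinuity required only on bounded sets;*

(4) *$K$ is weakly compact, or $X$ is reflexive and condition (v) of Theorem 2.2 holds.*

*Then $K$ contains a Σ-efficient point. If $\Sigma$ is determining, problem (3.1) has a solution.*

*Proof.* Let $K'=K$ if $K$ is weakly compact, and $K'=K_r$ otherwise. By Lemma 1.7(a), each $f_\sigma$ is admissible on $K'$. Under (iv)(a), the conclusion of Lemma 1.7(b) holds on $K'$ for all but finitely many $\sigma$. Under (iv)(b), each $f_\sigma(x,\cdot)$ is norm continuous. The reduction for separable $Y$ depends only on $\Sigma$. These are the only properties of the bifunctions used in the proofs of Theorems 2.1 and 2.2, so those proofs give the assertion in the two cases of (4). □

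**REMARK 3.1.** Theorems 3.1 and 3.2 of [16] follow from the case $\Sigma=\{\xi\}$ with $\xi\in P^*\setminus\{0\}$. Under their hypotheses, $\alpha$, $\eta(y,\cdot)$ and $\langle A(\cdot,y),d\rangle$ are completely continuous for all $y\in K$ and $d\in X$. By the uniform boundedness principle, $A(\cdot,y)$ is bounded on weakly compact subsets of $K$. Hence $g_\xi(\cdot,y)$ is weakly continuous on bounded subsets of $K$. Their finite-dimensional continuity implies (1), and the other hypotheses are checked as in Remark 2.1. The convexity of $\alpha$ assumed in those two theorems is not needed.
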